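# Ridge approximation, hyperbolic crosses and the sharp threshold for recovery of a harmonic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oskolkov asked how many point values are needed to recover approximately the $l$-th Fourier coefficient of every trigonometric polynomial of degree $m$ in the unit ball of $L^2$. We prove that, with free nodes and complex weights, the threshold is
$$(1+o(1))\min\Big\{m+|l|,\ 2\sqrt{m^2-l^2}\Big\},\qquad m-|l|\to\infty .$$
It is reached by equidistant nodes for $|l|\le\frac35m$, and by nodes collapsing to one point for $|l|\ge\frac35m$. By duality, this gives the number of planar waves needed to approximate a complex Zernike polynomial in $L^2$ on the unit disc. A second threshold is found for real Zernike polynomials whose angular frequency exceeds one third of the degree.

We then determine the free ridge approximation in $L^2$ of every function with one angular frequency in each degree, and of the unit ball of every rotation invariant Hilbert space embedded in $L^2$. Up to absolute factors in the error and in the number of waves, it equals a weighted hyperbolic cross approximation, and one linear method attains it in all these cases.

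*Math. Subject Classification:* 41A25, 41A55, 41A63.

*Keywords and Phrases:* Ridge Approximation, Optimal Quadrature Formulas, Zernike Polynomials, Hyperbolic Cross.

## 1 Introduction

Let $\mathbb B^2$ be the unit disc and $\mathbf e_\vartheta=(\cos\vartheta,\sin\vartheta)$. Denote by $\mathcal R_n$ the set of sums of $n$ *planar waves* $F_j(\mathbf x\cdot\mathbf e_{\vartheta_j})\in L^2(\mathbb B^2)$, with arbitrary complex profiles and arbitrary directions. Put
$$\mathcal{NRA}_n(f):=\inf_{R\in\mathcal R_n}\|f-R\|_{L^2(\mathbb B^2)},\qquad n=1,2,\dots$$
The set $\mathcal R_n$ contains all algebraic polynomials of degree less than $n$ [3]. A basic question is for which functions, and by how much, planar waves do better than polynomials.

Oskolkov [1] showed that for radial functions there is essentially no gain. His proof rests on a duality with quadrature formulas that have too few nodes. For other functions the duality leads to the quantities
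$$\mathcal Q^{(l)}(m,n):=\inf_{w_j\in\mathbb C,\ \vartheta_j\in\mathbb R}\ \sup_T\Big|\hat T(l)-\sum_{j=1}^nw_jT(\vartheta_j)\Big|,\qquad |l|\le m,$$
where $T$ runs over the trigonometric polynomials of degree $m$ with $\sum|\hat T(j)|^2\le1$. He posed the problem of estimating them [1, §4, item 5], and conjectured that they stay away from zero when $n\le m/4$.

His later work [2] shows that the case $|l|=m$ is quite unlike the case $l=0$. For harmonic functions, $n$ waves with collapsing directions do almost the work of polynomials of degree $n^2$. Our main purpose is to find the sharp number of nodes between these two extremes.

Let $Z_{a,b}$, $a,b\ge0$, be the *disc (Zernike) polynomials*. They form an orthonormal basis of $L^2(\mathbb B^2)$, and the leading term of $Z_{a,b}$ is a positive multiple of $(x_1+ix_2)^a(x_1-ix_2)^b$. The duality reads
$$\mathcal Q^{(l)}(m,n)=\mathcal{NRA}_n\big(Z_{m+|l|,\,m-|l|}\big).\tag{1}$$
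For $a\ge b$ put
$$\nu_0:=\min\big\{a+1,\ 2\sqrt{(a+1)(b+1)}\big\},\qquad \nu_1:=\min\big\{a-b,\ 2\sqrt{(a+1)(b+1)}\big\}.$$

**Theorem 1** *For each $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that for all $a\ge b\ge0$*
$$\mathcal{NRA}_n(Z_{a,b})\ge c(\varepsilon)\quad\text{if } n\le(1-\varepsilon)\nu_0,\tag{2}$$
$$\mathcal{NRA}_n(Z_{a,b})\le(1+\varepsilon)^{-\varepsilon(b+1)}\quad\text{if } n\ge(1+\varepsilon)\nu_0.\tag{3}$$
*If $a>2b$, the same estimates hold for $\operatorname{Re}Z_{a,b}$, with $\nu_1$ in place of $\nu_0$.*

By (1), the threshold for the $l$-th harmonic is asymptotic to $\min\{m+|l|,2\sqrt{m^2-l^2}\}$ whenever $m-|l|\to\infty$. The first term comes from equidistant nodes and the second from total collapse. The substance of the theorem is (2): no other configuration gains even a fixed percentage over the better of these two. In particular, Oskolkov's conjecture holds uniformly for $|l|\le ym$ if $y<\sqrt{63}/8$, and fails in this range if $y>\sqrt{63}/8$.

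Since $\nu_0$ has the order $\sqrt{(a+1)(b+1)}$, the disc polynomials within reach of $n$ waves fill a *hyperbolic cross*. To make this precise, for $f=\sum c_{a,b}Z_{a,b}$ set
$$\mathcal{HA}_n(f):=\Big(\sum_{a,b}\lambda_n(a,b)^2|c_{a,b}|^2\Big)^{1/2},\qquad
\lambda_n(a,b):=\begin{cases}1,&(a+1)(b+1)>n^2,\\ 0,&a+b<n,\\ e^{-n^2/(a+b+1)}&\text{otherwise.}\end{cases}$$
Let $\mathcal{CA}_n(f)$ be the distance from $f$ to the *linear* space of polynomials of degree less than $n$ in $x_2$ and of any degree in $x_1$.

Call $f$ *simple* if, for each $m$, its non-zero coefficients with $a+b=m$ all have the same $|a-b|$. Radial functions, harmonic functions, and all functions $g_1(r)\cos l\varphi+g_2(r)\sin l\varphi$ in polar coordinates are simple. A *rotation invariant Hilbert class* is the unit ball of a Hilbert space, continuously embedded in $L^2(\mathbb B^2)$, on which rotations act as a strongly continuous unitary group. The error of approximation of a class is the supremum over its elements.

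**Theorem 2** *For every $f\in L^2(\mathbb B^2)$ and every $n$,*
$$\mathcal{NRA}_n(f)\le\mathcal{CA}_n(f),\qquad \mathcal{CA}_{5n}(f)\le\sqrt3\,\mathcal{HA}_n(f).\tag{4}$$
*There is an absolute constant $c_0$ such that, if $W$ is a simple function or a rotation invariant Hilbert class, then*
$$\mathcal{HA}_{7n}(W)\le c_0\,\mathcal{NRA}_n(W).\tag{5}$$

Thus $\mathcal{CA}_{35n}(W)\le\sqrt3\,c_0\,\mathcal{NRA}_n(W)$, so one sequence of linear spaces serves all such $W$. Up to constants, Theorem 2 contains the radial theorem of [1], and it removes the loss $n^\varepsilon$ from the theorem on harmonic functions in [2]. The radial theorem was extended in another direction, to higher dimensions, in [4].

Section 2 collects preliminary facts. Theorems 1 and 2 are proved in Sections 3 and 4, with one lemma deferred to the Appendix.

## 2 Disc polynomials and quadrature formulas

The unit circle $\mathbb T$ carries normalized Lebesgue measure, and $\|\cdot\|$ is the norm of $L^2(\mathbb T)$ or the Euclidean norm. Taylor coefficients are written $\hat P(j)$. Throughout, $\Lambda\subset\mathbb T$ is a set of $n$ nodes and $\omega(z):=\prod_{\zeta\in\Lambda}(z-\zeta)$.

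**1. Expansion of planar waves.**

Let $u_m(\cos\vartheta):=\pi^{-1/2}\sin((m+1)\vartheta)/\sin\vartheta$. By [1, §2] or [3], the function $u_m(\mathbf x\cdot\mathbf e_\vartheta)$ is orthogonal in $L^2(\mathbb B^2)$ to all polynomials of lower degree, and
$$\int_{\mathbb B^2}u_m(\mathbf x\cdot\mathbf e_\vartheta)u_m(\mathbf x\cdot\mathbf e_\varphi)\,d\mathbf x=\frac1{m+1}\sum_{a+b=m}e^{i(a-b)(\vartheta-\varphi)}.$$
Hence the expansion
$$u_m(\mathbf x\cdot\mathbf e_\vartheta)=(m+1)^{-1/2}\sum_{a+b=m}e^{-i(a-b)\vartheta}Z_{a,b}(\mathbf x)\tag{6}$$
defines the orthonormal basis $\{Z_{a,b}\}$. The angular frequency of $Z_{a,b}$ is $a-b$, and $Z_{b,a}=\overline{Z_{a,b}}$.

**2. Duality** (cf. [1, §3]).

For $f=\sum c_{a,b}Z_{a,b}$ let $c^{(m)}:=(c_{m-j,j})_{j=0}^m$. Let $E_m(\Lambda)$ be the span of the vectors $(\zeta^j)_{j=0}^m$, $\zeta\in\Lambda$. Expanding the profiles in the $u_m$ and using (6) with $\zeta=e^{2i\vartheta}$, we get
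$$\mathcal{NRA}_n(f)^2=\inf_\Lambda\sum_{m\ge0}\operatorname{dist}\big(c^{(m)},E_m(\Lambda)\big)^2.\tag{7}$$
The error of a quadrature formula for $\hat T(l)$ is the Euclidean distance between the $l$-th unit vector and $(\sum_k w_ke^{ij\vartheta_k})_{|j|\le m}$. Together with the symmetry $j\mapsto-j$, this gives (1).

Fix $a\ge b$ and $\gamma\in\{0,1\}$. *Whenever $\gamma=1$, we assume $a>2b$.* Put
$$M:=a+b,\qquad N:=M+1,\qquad V:=\{P:\ \deg P\le M,\ P|_\Lambda=0\},$$
$$\ell(P):=\hat P(b)+\gamma\hat P(a),\qquad q_\gamma:=\sup\{|\ell(P)|:\ P\in V,\ \|P\|\le1\}.$$
Since $V$ is the annihilator of $E_M(\Lambda)$, formula (7) gives
$$\mathcal{NRA}_n(Z_{a,b})=\inf_\Lambda q_0,\qquad \mathcal{NRA}_n(\operatorname{Re}Z_{a,b})=\tfrac12\inf_\Lambda q_1.\tag{8}$$

**3. Collapsed waves.**

Let $\Pi_n$ be the space of sequences that are polynomials in $j$ of degree less than $n$. The functions
$$\partial_\vartheta^s u_m(\mathbf x\cdot\mathbf e_\vartheta)\big|_{\vartheta=0},\qquad s<n,\quad m\ge0,$$
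have degree less than $n$ in $x_2$. By (6), their coefficient vectors span $\Pi_n$, of dimension $\min(n,m+1)$, in each degree $m$. Counting dimensions shows that they span all polynomials of degree less than $n$ in $x_2$. They are also limits of finite differences over the common directions $0,h,\dots,(n-1)h$. Therefore
$$\mathcal{NRA}_n(f)^2\le\mathcal{CA}_n(f)^2=\sum_m\operatorname{dist}(c^{(m)},\Pi_n)^2.\tag{9}$$

**4. Polynomials with prescribed zeros.**

By a lemma of Halász (see [5, §1]), for each $p\ge1$ there is a polynomial $H$ of degree at most $p$ with $H(0)=1$, $H(1)=0$ and $|H|\le e^{2/p}$ on $\mathbb T$. We multiply rotated copies of it (cf. [6]). For an integer $s\ge n$, take $p=\lfloor s/n\rfloor$ and $P=z^b\prod_{\zeta\in\Lambda}H(z/\zeta)$. Then $\deg P\le b+s$, $\hat P(b)=1$ and $\|P\|\le e^{4n^2/s}$. Consequently
$$q_0\ge e^{-4n^2/a}\quad(n\le a),\qquad q_1\ge e^{-4n^2/(a-b-1)}\quad(n\le a-b-1).\tag{10}$$

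**5. A superharmonic function.**

For $0\le y<1$ and $\operatorname{Re}w\ge0$ define
$$\Phi_y(w):=\operatorname{Re}w-\operatorname{Re}\sqrt{w^2-y^2},\qquad\text{where }\operatorname{Re}\sqrt\zeta:=\sqrt{(|\zeta|+\operatorname{Re}\zeta)/2}.$$
The function $\operatorname{Re}\sqrt\zeta$ is continuous, non-negative, and harmonic where it is positive, so it is subharmonic. Thus $\Phi_y$ is continuous and superharmonic. It is non-negative because $|w^2-y^2|\le|w|^2+y^2$. On the real axis,
$$\Phi_y(\tau)=\tau\ \text{ on }[0,y],\qquad \Phi_y\text{ is non-increasing on }[y,1],\qquad\Phi_y(1)=1-\sqrt{1-y^2}.\tag{11}$$

## 3 The threshold number of nodes

### 3.1 Upper estimates

**Lemma 1** *If $c\in\mathbb C^{M+1}$ vanishes for $j>b$, or vanishes for $j<a$, then*
$$\operatorname{dist}(c,\Pi_n)\le\Big(\frac{4(a+1)(b+p)}{n^2}\Big)^p\|c\|,\qquad p=1,2,\dots$$

*Proof.* By reflection it suffices to treat the first case. We use the classical difference operator of the discrete Chebyshev polynomials:
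$$(\mathcal Dc)_j:=\mu_j(c_j-c_{j-1})+\mu_{j+1}(c_j-c_{j+1}),\qquad\mu_j:=j(N-j).$$
It is self-adjoint, and it sends $j^s$ to $s(s+1)j^s$ plus lower terms. So its eigenvalues on $\Pi_n^\perp$ are at least $n^2$, and $\operatorname{dist}(c,\Pi_n)\le n^{-2p}\|\mathcal D^pc\|$.

Each application of $\mathcal D$ extends the support by at most one index. Thus only the $\mu_j$ with $j\le b+p$ occur, and these are at most $(a+1)(b+p)$. Each application therefore multiplies the norm by at most $4(a+1)(b+p)$. $\square$

Suppose $n\ge2(1+\varepsilon)\sqrt{(a+1)(b+1)}$, and take $p=\lceil\varepsilon(b+1)\rceil$. Then $b+p\le(1+\varepsilon)(b+1)$. Lemma 1 and (9) give (3), both for $Z_{a,b}$ and for its real part.

Next, the indicator of $\{j\equiv b\bmod s\}$ lies in $E_M(\Lambda)$ when $\Lambda$ consists of the $s$-th roots of unity. On $0\le j\le M$ this is the indicator of $\{b\}$ if $s=a+1$, and of $\{a,b\}$ if $s=a-b>b$. So $Z_{a,b}\in\mathcal R_{a+1}$, and $\operatorname{Re}Z_{a,b}\in\mathcal R_{a-b}$ for $a>2b$. The upper estimates of Theorem 1 follow.

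### 3.2 Harmonics inside the spectrum

The plan is to add $N-n$ auxiliary points to the nodes and to magnify the circle around a random auxiliary point. In the limit there is a local bandwidth $\tau\le1$, and recovery of the harmonic bounds the local density of auxiliary points in terms of $\tau$. The function $\Phi_y$ combines these local bounds into a global one.

The auxiliary points are zeros of a para-orthogonal polynomial [7]. The finite rank argument below is in the spirit of [8], and the passage to a limit at a random point is borrowed from [9].

**Lemma 2** *Let $D:=N-n>0$. There is a set $\Gamma\subset\mathbb T$ of $D$ points with the following properties. If $A:=\omega\prod_{t\in\Gamma}(z-t)$, then the normalized polynomials $e_t:=\mathrm{const}\cdot A/(z-t)$, $t\in\Gamma$, form an orthonormal basis of $V$, and*
$$\sum_{t\in\Gamma}\|(z^p-t^p)e_t\|^2\le4p,\qquad p=1,2,\dots\tag{12}$$

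*Proof.* The space $V$ has dimension $D$. Its subspace $V_p:=\{P\in V:\deg P\le M-p\}$ has codimension at most $p$. Multiplication by $z$ is an isometry from $V_1$ into $V$; extend it to a unitary operator $\mathcal U$ on $V$.

The operator $z-\mathcal U$ vanishes on $V_1$. So its range is spanned by one polynomial $A$, divisible by $\omega$ and of degree at most $N$. Take an orthonormal basis of eigenvectors of $\mathcal U$. If $e$ is one of them, with eigenvalue $t$, then $(z-t)e$ is a non-zero multiple of $A$. Hence the $D$ eigenvalues are distinct, and they are exactly the zeros of $A/\omega$.

Finally, $z^p-\mathcal U^p$ vanishes on $V_p$ and has norm at most 2. Its squared Hilbert–Schmidt norm is therefore at most $4p$, which is (12). $\square$

**Lemma 3** *Fix $\gamma$. Suppose that along a sequence of triples $(a,b,\Lambda)$ we have*
$$N\to\infty,\qquad\frac{a-b}N\to y<1,\qquad \frac nN\to\rho<1,\qquad q_\gamma\to0.$$
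*Then*
$$1-\rho\le\beta:=\max\Big\{1-\sqrt{1-y^2},\ \frac{(1+\gamma)(1-y)}2\Big\}.$$

*Proof.* **Step 1: relations between the auxiliary points.** If $\deg P\le M$ and $P(s)=0$ with $s\in\mathbb T$, then the $j$-th coefficient of $P/(z-s)$ equals
$$-s^{-j-1}\sum_{i\le j}\hat P(i)s^i=s^{-j-1}\sum_{i>j}\hat P(i)s^i.$$
In particular $\|P/(z-s)\|\le N\|P\|$. Define
$$B_t(z):=\sum_{j\le b}\hat e_t(j)z^{j-b}-\gamma\sum_{j>a}\hat e_t(j)z^{j-a}.$$
For distinct $s,t\in\Gamma$, the same formula gives $\ell\big(e_t/(z-s)\big)=-s^{-1}B_t(s)$.

By partial fractions, $e_t/(z-s)$ is a linear combination of $e_t$ and $e_s$, with coefficient $1/(t-s)$ at $e_t$. Its norm is at most $N$. By orthonormality,
$$|t-s|\ge\frac1N,\qquad|B_t(s)|^2\le N^2\big(|\ell(e_t)|^2+|\ell(e_s)|^2\big),\qquad\sum_{t\in\Gamma}|\ell(e_t)|^2=q_\gamma^2.\tag{13}$$

**Step 2: the local limit.** With $z=te^{2\pi iw/N}$, set
$$f_t(w):=N^{-1/2}e^{-\pi iMw/N}e_t(z),\qquad F_t(w):=N^{-1/2}B_t(z),$$
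$$X_t:=\{x\in\mathbb R:\ te^{2\pi ix/N}\in\Gamma\}.$$
The entire functions $f_t$ and $F_t$ are bounded by $e^{\pi|\operatorname{Im}w|}$. The set $X_t$ contains 0 and is $(2\pi)^{-1}$-separated. Triples with these properties form a compact metrizable space, under locally uniform convergence of functions and vague convergence of counting measures.

Choose $t\in\Gamma$ uniformly at random. After passing to a subsequence and applying Skorokhod's representation theorem, we may assume that $(f_t,F_t,X_t)\to(f,F,X)$ almost surely. We claim that the limit almost surely has the following three properties.

(a) *There are $\phi\in L^2(-1,1)$ and $\alpha,\alpha'\in\mathbb T$ such that*
$$f(w)=\int_{-1}^1\phi(\xi)e^{\pi i\xi w}d\xi,$$
$$F(w)=\alpha\int_{-1}^{-y}\phi(\xi)e^{\pi i(\xi+y)w}d\xi-\gamma\alpha'\int_y^1\phi(\xi)e^{\pi i(\xi-y)w}d\xi.$$
Indeed, consider the step function equal to $\frac12\sqrt N\,\hat e_t(j)t^j$ on the interval of length $2/N$ centred at $(2j-M)/N$. Its squared $L^2$ norm is $1/2$. For each realization, take a subsequence along which these step functions converge weakly and $t^{-b}$, $t^{-a}$ converge. The limits are $\phi,\alpha,\alpha'$.

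(b) *$f\not\equiv0$.* For $2\pi/K\le|\vartheta|\le\pi$ we have
$$\frac1K\sum_{p=1}^K|e^{ip\vartheta}-1|^2\ge2-\frac2{K|\sin(\vartheta/2)|}\ge1.$$
Fix $R>0$ and average (12) over $p\le K:=\lceil N/R\rceil$. Since $\int_{-N/2}^{N/2}|f_t|^2dx=1$, this gives $\mathbb E\int_{-R}^R|f_t|^2dx\ge1-4K/D$ for large $N$. In the limit,
$$\int_{-R}^R|f|^2dx\le1,\qquad\mathbb E\int_{-R}^R|f|^2dx\ge1-\frac4{(1-\rho)R}.$$
Letting $R\to\infty$ proves (b).

(c) *Both $f$ and $F$ vanish on $X\setminus\{0\}$.* For $f$ this follows from $e_t(s)=0$ for $s\in\Gamma\setminus\{t\}$. For $F$, use (13) and the separation to get
$$\mathbb E\sum_{x\in X_t,\ 0<|x|<R}|F_t(x)|^2\le8\pi R\,\frac ND\,q_\gamma^2\to0,$$
and apply Fatou's lemma.

**Step 3: bandwidth and density.** Fix a realization satisfying (a)–(c). Each $f_t$ is a constant times a product of factors $\sin(\pi(w-x)/N)$ with real $x$. Hence $f$ has only real zeros, and $|f(\bar w)|=|f(w)|$. The smallest interval supporting $\phi$ is therefore $[-\tau,\tau]$ for some $0<\tau\le1$.

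We use two classical facts on functions of the Cartwright class [10, Lectures 16, 17].

The first is that $\log|f(x)|/(1+x^2)$ is integrable, and that $\log|f(w)|-\pi\tau\operatorname{Im}w$ is the Poisson integral of $\log|f|$ in the upper half-plane. The gradient of this integral is bounded by $\int|\log|f(x)||\,|x-w|^{-2}dx$. By dominated convergence,
$$\frac i\pi\,\frac{f'}f\big(L(s+i)\big)\to\tau\qquad(L\to\infty)\tag{14}$$
for each real $s$.

The second is the Cartwright–Levinson theorem. If $\psi\in L^2$ is non-zero and supported in an interval of length $\lambda$, then $\int\psi(\xi)e^{\pi i\xi w}d\xi$ has at most $\lambda L+o(L)$ zeros in $I_{L,s}:=[L(s-1),L(s+1)]$.

If $\tau\le y$, apply this theorem to $f$. If $\tau>y$, apply it to $F$. In the latter case the two terms of $F$ have spectra in $[y-\tau,0]$ and $[0,\tau-y]$, and the first is non-zero by the definition of $\tau$. Thus (c) gives
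$$\limsup_{L\to\infty}\frac{\#(X\cap I_{L,s})}{2L}\le g(\tau):=\begin{cases}\tau,&\tau\le y,\\ (1+\gamma)(\tau-y)/2,&\tau>y.\end{cases}\tag{15}$$

**Step 4: summation of the local bounds.** Put $\Phi^*:=\Phi_y+\beta-\Phi_y(1)$. This function is non-negative and superharmonic, and $\Phi^*(1)=\beta$. By (11), $\Phi^*(\tau)\ge\tau$ on $[0,y]$ and $\Phi^*(\tau)\ge\beta$ on $[y,1]$. Hence
$$\Phi^*(\tau)\ge g(\tau)>0,\qquad0<\tau\le1.\tag{16}$$
The function
$$G(z):=\frac1N\sum_{A(\zeta)=0}\frac{\zeta+z}{\zeta-z},$$
with zeros counted by multiplicity, maps the unit disc into the right half-plane, and $G(0)=1$. So the mean of $\Phi^*(G)$ over each circle $|z|=r<1$ is at most $\beta$. In local coordinates, for $\operatorname{Im}w>0$,
$$G_t(w):=G(te^{2\pi iw/N})=\frac i\pi\Big(\frac{f_t'}{f_t}(w)+\frac\pi N\cot\frac{\pi w}N\Big)\ \longrightarrow\ G_\infty(w):=\frac i\pi\Big(\frac{f'}f(w)+\frac1w\Big).$$

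Fix $L$ and let $N>2L$. Identify $\mathbb T$ with $\mathbb R/N\mathbb Z$. For each $x$, share the number $\Phi^*(G(e^{2\pi i(x+iL)/N}))$ equally among the points of $\Gamma$ in $[x-L,x+L]$, if there are any. Integrating in $x$, we obtain
$$\sum_{t\in\Gamma}\int_{-1}^1\frac{\Phi^*\big(G_t(L(s+i))\big)}{\#(X_t\cap I_{L,s})}\,L\,ds\le N\beta.$$
Divide by $D$ and let $N\to\infty$. Counts in closed intervals are upper semicontinuous under vague convergence, so Fatou's lemma gives
$$\mathbb E\ \frac12\int_{-1}^1\Phi^*\big(G_\infty(L(s+i))\big)\,\frac{2L}{\#(X\cap I_{L,s})}\,ds\le\frac\beta{1-\rho}.$$
By (14)–(16), the lower limit of the integrand as $L\to\infty$ is at least 1. A second application of Fatou's lemma yields $1\le\beta/(1-\rho)$. $\square$

### 3.3 Harmonics near the edge of the spectrum

When $b=o(a)$, the threshold is $o(N)$ and the preceding argument cannot detect it. In this range we construct a test polynomial from an equilibrium potential.

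**Lemma 4** *Let $K>n$ be real and $0<y<1$. There is a function*
$$U(z)=\log|\omega(z)|+\int\log|z-t|\,d\sigma(t)-\mathrm{const},$$
*where $\sigma\ge0$ is a measure on $\mathbb T$ of mass $K-n$, such that $U(z)\le K\log^+|z|$ on $\mathbb C$, and*
$$U(e^{-s}x)\ge-\tfrac12K(1-y)\sinh s\qquad\text{for all }s>0\tag{17}$$
*on a set of $x\in\mathbb T$ of measure at least $1-n/(K\sqrt{1-y^2})$.*

*Proof.* Let $\sigma/(K-n)$ be the equilibrium measure on $\mathbb T$ for the weight $|\omega|^{1/(K-n)}$. By [11, Theorem I.1.3], the constant can be chosen so that $U\le0$ quasi-everywhere on $\mathbb T$ and $U\ge0$ on $S:=\operatorname{supp}\sigma$.

In the disc, $U$ is the Poisson integral of its boundary values, so $U\le0$ there. The identity
$$|rx-t|^2=r\big(|x-t|^2+(1-r)^2/r\big),\qquad x,t\in\mathbb T,\tag{18}$$
and monotone convergence show that $U(rx)\to U(x)$ as $r\uparrow1$. Hence $U\le0$ on $\mathbb T$ and $U=0$ on $S$. The bound outside the disc follows from $U(z)=U(1/\bar z)+K\log|z|$.

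For $|z|<1$ let
$$G(z):=\frac1K\Big(\sum_{\zeta\in\Lambda}\frac{\zeta+z}{\zeta-z}+\int\frac{t+z}{t-z}\,d\sigma(t)\Big),\qquad\text{so that}\qquad 2z\frac{\partial U}{\partial z}=\frac K2(1-G).$$
If $\operatorname{Re}G(rx)\to+\infty$ at some $x\in S$, then $U(rx)>U(x)=0$ for $r$ near 1, which is impossible. Therefore $\sigma$ has no singular part, and the boundary values of $G$ satisfy $\int_S\operatorname{Re}G=1-n/K$.

At almost every $x\in S$, the function $G$ has a finite non-tangential limit. At such a point, for $|\alpha|<\pi/2$,
$$0\ge U\big(x(1-he^{i\alpha})\big)=-\frac{Kh}2\operatorname{Re}\big[(1-G(x))e^{i\alpha}\big]+o(h),\qquad h\downarrow0.\tag{19}$$
So $1-G(x)$ is real and non-negative, and $G(x)\in[0,1]$.

Let $S':=\{x\in S:G(x)>y\}$. Superharmonicity of $\Phi_y(G)$ and Fatou's lemma give
$$1-\sqrt{1-y^2}=\Phi_y(G(0))\ge\int_S\Phi_y(G)\ge1-\frac nK-\sqrt{1-y^2}\,\operatorname{meas}S'.$$
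This is the required bound on the measure of $S'$.

Finally, let $x\in S'$. By Poisson's formula and (18), the quantity $-U(rx)\,r/(1-r^2)$ increases with $r$. By (19), its limit is $K(1-G(x))/4<K(1-y)/4$. Taking $r=e^{-s}$ gives (17). $\square$

Let $\Psi$ be analytic in the disc with $|\Psi|=e^U\le1$. The next lemma, proved in the Appendix, replaces multiples of $\Psi$ by polynomials.

**Lemma 5** *For each $\eta\in(0,1)$ there are $L,C>0$, depending only on $\eta$, with the following property. If $K\ge2L$ and $h$ is a polynomial with $\|h\|=1$, then some polynomial $P$ divisible by $\omega$ satisfies*
$$\deg P<(1+\eta)K,\qquad\|P\|\le C,\qquad|\hat P(j)-\widehat{\Psi h}(j)|\le\eta\,e^{3Lj/K}\quad(j\ge0).$$

**Lemma 6** *For each $\delta\in(0,1/4)$ there are $b_0,\kappa,c>0$ such that $q_\gamma\ge c$ whenever $b_0\le b\le\kappa a$ and $n\le2(1-4\delta)\sqrt{ab}$.*

*Proof.* Put $R:=\delta^{-1}\log(1/\delta)$ and $\eta:=e^{-R}/4<\delta$, and take $L,C$ from Lemma 5. Define $K$ and $y$ by
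$$K=\frac a{1+\delta},\qquad\frac{K(1-y)}2=(1-\delta)b.$$
Choose $\kappa\le\delta$ so small that $e^{3Lb/K}\le2$. For $b\ge1$ this also gives $K\ge2L$. We have $0<y<1$ and
$$K\sqrt{1-y^2}=2\sqrt{(1-\delta)b\,\big(K-(1-\delta)b\big)}\ge2(1-2\delta)\sqrt{ab}.$$
Thus $K>n$, and (17) holds on a set of measure at least $2\delta$.

Let $r:=e^{-R/b}$ and $d^2:=\sum_{j\le b}|\hat\Psi(j)|^2$. For $b\ge b_0(\delta)$,
$$d^2+e^{-2R}\ge\|\Psi(r\,\cdot)\|^2\ge2\delta\,e^{-2(1-\delta)b\sinh(R/b)}\ge2\delta\,e^{-(2-\delta)R}=2e^{-2R}.$$
Hence $d\ge4\eta$.

Apply Lemma 5 to $h:=d^{-1}\sum_{j\le b}\overline{\hat\Psi(j)}\,z^{b-j}$, for which $\widehat{\Psi h}(b)=d$. The resulting $P$ lies in $V$ and has degree less than $a$. So $|\ell(P)|=|\hat P(b)|\ge2\eta$, and $q_\gamma\ge2\eta/C$. $\square$

### 3.4 End of the proof of Theorem 1

Suppose the lower estimate fails for some $\varepsilon$ and $\gamma$. By (8), there is a sequence of triples $(a,b,\Lambda)$ with $n\le(1-\varepsilon)\nu_\gamma$ and $q_\gamma\to0$.

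Since $n<\nu_\gamma$, estimate (10) applies. Its denominators are at least $(a+1)/4$, and $n^2\le4(a+1)(b+1)$. So $q_\gamma\ge e^{-64(b+1)}$, and $b\to\infty$.

Then eventually $n\le2(1-\varepsilon/2)\sqrt{ab}$. Lemma 6 with $\delta=\varepsilon/8$ shows that eventually $b>\kappa a$.

Pass to a subsequence with $(a-b)/N\to y$ and $n/N\to\rho$. Here $y<1$, and $y\ge1/3$ if $\gamma=1$. In the notation of Lemma 3, $\nu_\gamma/N\to1-\beta>0$. Hence $\rho\le(1-\varepsilon)(1-\beta)$, whereas Lemma 3 gives $\rho\ge1-\beta$. This contradiction proves Theorem 1. $\square$

## 4 $\mathcal{NRA}$ and hyperbolic crosses

We now prove Theorem 2.

**1. The upper estimates.** The first inequality in (4) is (9). For the second, consider one degree $m$. If $m<n$, then $c^{(m)}\in\Pi_{5n}$. If all weights $\lambda_n$ of degree $m$ equal 1, the bound $\operatorname{dist}(c^{(m)},\Pi_{5n})\le\|c^{(m)}\|$ suffices.

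In the remaining case, let $b\le m/2$ be the largest integer with $(a+1)(b+1)\le n^2$, where $a=m-b$. Split $c^{(m)}$ into three parts with disjoint supports, lying in $j\le b$, in $b<j<a$, and in $j\ge a$. For $p:=\lceil n^2/(m+1)\rceil$ we have $(a+1)(b+p)\le2n^2$. By Lemma 1, each outer part is approximated from $\Pi_{5n}$ with relative error at most
$$(8/25)^p\le e^{-n^2/(m+1)}.$$
On the middle part $\lambda_n=1$, and we approximate it by zero. The Cauchy–Schwarz inequality and (9) give (4).

**2. Simple functions.** Let the degree $m$ part of $f$ be $\alpha Z_{a,b}+\alpha'Z_{b,a}$ with $a\ge b$, where $\alpha'=0$ if $a=b$. We claim that
$$\operatorname{dist}\big(c^{(m)},E_m(\Lambda)\big)\ge\max(|\alpha|,|\alpha'|)\,\mathcal{NRA}_{2n}(Z_{a,b}).\tag{20}$$
This is clear for $a=b$. For $a>b$, choose $\zeta\in\mathbb T$ with $\zeta^{a-b}=-1$. Multiplication by $(1\pm\zeta^{j-b})/2$ is a contraction. It isolates one of the two coordinates of $c^{(m)}$, and it maps $E_m(\Lambda)$ into $E_m(\Lambda\cup\zeta\Lambda)$. This proves (20).

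If $(a+1)(b+1)>(7n)^2$, then $2n\le\nu_0/2$, and Theorem 1 gives $\mathcal{NRA}_{2n}(Z_{a,b})\ge c(1/2)$. If $a+b\ge7n$, then $2n\le a$, and (10) gives
$$\mathcal{NRA}_{2n}(Z_{a,b})\ge e^{-16n^2/a}\ge e^{-(7n)^2/(a+b+1)}.$$
Since $c(1/2)\le1$, in all cases $\mathcal{NRA}_{2n}(Z_{a,b})\ge c(1/2)\,\lambda_{7n}(a,b)$. Now (7) and (20) give (5), with $c_0=\sqrt2/c(1/2)$.

**3. Classes.** Let $W$ be the unit ball of the Hilbert space $\mathcal X$, and let $f\in W$. Denote by $f_l$ the part of $f$ with $a-b=l$. The $f_l$ are the projections of $f$ onto the eigenspaces of the rotation group, so they belong to $\mathcal X$ and are orthogonal there. Each $f_l$ is simple. Hence
$$\mathcal{HA}_{7n}(f)^2=\sum_l\mathcal{HA}_{7n}(f_l)^2\le c_0^2\sum_l\mathcal{NRA}_n(f_l)^2\le c_0^2\,\mathcal{NRA}_n(W)^2\sum_l\|f_l\|_{\mathcal X}^2.$$
The last sum is at most 1, and Theorem 2 is proved. $\square$

## 5 Comments and open problems

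**1.** For $r>0$ and $s\ge0$, consider the class
$$W^{r,s}:=\Big\{f:\ \sum(1+\max(a,b))^{2r}(1+\min(a,b))^{2s}|c_{a,b}|^2\le1\Big\}.$$
Polynomials of degree $n$ approximate it with order $n^{-r}$, whatever $s$ is. Theorem 2 gives
$$\mathcal{NRA}_n(W^{r,s})\asymp n^{-r-\min(r,s)}.$$
Indeed, $\mathcal{HA}_n(W^{r,s})=\sup_{a\ge b}\lambda_n(a,b)(a+1)^{-r}(b+1)^{-s}$, and this has the order of the larger of its values at $(n,n)$ and $(n^2,0)$. So every exponent between the radial one, $r$, and the harmonic one, $2r$, occurs. Some restriction on $f$ is necessary in (5), because $\mathcal{NRA}_1$ vanishes on every planar wave.

**2.** The number $1-\mathcal Q^{(l)}(m,n)^2$ is the supremum of $|s_l|^2/\sum_{|j|\le m}|s_j|^2$ over exponential sums $s_j$ with $n$ real frequencies. Continuous analogues of this ratio are estimated in [5] and [12]. Theorem 1 determines when the discrete ratio can approach 1.

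**3.** The sharp threshold for $\operatorname{Re}Z_{a,b}$ with $b<a\le2b$ is not found here. By (20) and Theorem 1, it lies asymptotically between $\nu_0/2$ and $\nu_0$.

**4.** Lemma 3 uses compactness, so the constants $c(\varepsilon)$ and $c_0$ are not explicit. It would be interesting to find the asymptotic value of $\mathcal Q^{(l)}(m,n)$ below the threshold, as a function of $l/m$ and $n/m$.

## 6 Appendix. Proof of Lemma 5

We use Hörmander's estimate [13, §4.4] in the following form. Let $\Theta\not\equiv-\infty$ be subharmonic on $\mathbb C$, let $\psi\in C^2(\mathbb C)$ with $\Delta\psi>0$, and let $g$ be smooth with compact support. Then $\bar\partial v=g$ has a solution with
$$\int_{\mathbb C}|v|^2e^{-2\Theta-\psi}\le C_1\int_{\mathbb C}\frac{|g|^2}{\Delta\psi}\,e^{-2\Theta-\psi}.$$
Integrals here are with respect to area, and $C_1,C_2,C_3$ are absolute constants.

Take $\Theta:=U-\log|\omega|$, which is the potential of $\sigma$ up to a constant. The function $Q:=\Psi/\omega$ is analytic and zero-free in the disc, with $|Q|=e^\Theta$. Let $L$ be chosen below, put $d:=L/K\le1/2$, and set
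$$\psi(z):=\eta L\log\big(1+|z|^{1/d}\big)+\log\big(1+|z|^2\big).$$
This function increases with $|z|$. Denote its value on $|z|=e^{-2d}$ by $\psi_0$. On the annulus $e^{-2d}\le|z|\le e^{-d}$, direct differentiation gives $\Delta\psi\ge\eta L/(10d^2)$.

Let $\chi$ be smooth, equal to 1 for $|z|\le e^{-2d}$ and to 0 for $|z|\ge e^{-d}$, with $|\bar\partial\chi|=O(1/d)$. Solve $\bar\partial v=Qh\,\bar\partial\chi$. The integral of $|h|^2$ over the annulus is $O(d)$, so
$$\int_{\mathbb C}|v|^2e^{-2\Theta-\psi}\le\frac{C_2\,d}{\eta L}\,e^{-\psi_0}.\tag{21}$$
The function $\chi Qh-v$ is entire. Define $P:=\omega\,(\chi Qh-v)$.

*Degree.* At infinity, $e^{-2\Theta-\psi}$ has the order $|z|^{-2(K-n)-\eta K-2}$. By (21), $\chi Qh-v$ is a polynomial of degree less than $K-n+\eta K/2$. Thus $\deg P<(1+\eta)K$.

*Coefficients.* The function $v/Q$ is analytic in $|z|<e^{-2d}$, where $\psi\le\psi_0$. Restrict (21) to $e^{-3d}<|z|<e^{-2d}$. Since circular means increase with the radius,
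$$\|(v/Q)(e^{-3d}\,\cdot)\|^2\le C_3/(\eta L).$$
Choose $L:=C_3\eta^{-3}$. On $|z|=e^{-3d}$ we have $P-\Psi h=-\Psi\,v/Q$ and $|\Psi|\le1$. Hence $|\hat P(j)-\widehat{\Psi h}(j)|\le\eta e^{3dj}$.

*Norm.* On $1<|z|<e^d$ we have $\psi\le2L+2$ and
$$|P|^2=|v|^2e^{-2\Theta}e^{2U}\le e^{2L}|v|^2e^{-2\Theta}.$$
The integral of $|P|^2$ over this annulus is at least $2\pi d\,\|P\|^2$. So (21) bounds $\|P\|$ by a constant depending only on $\eta$. $\square$
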